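\documentclass{article}
\usepackage[margin=3.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,urlcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\At}{\tilde A_s}
\newcommand{\Nc}{N^c}
\newcommand{\Nh}{\hat N_c}
\newcommand{\YL}{\mathcal Y_L}
\newcommand{\YH}{\mathcal Y_H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of the GenEO spectral bounds\\ in SPD domain decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spillane's abstract GenEO theorem bounds the spectrum of projected and hybrid
two-level Schwarz methods for a symmetric positive definite matrix, with local
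solvers that may be inexact or singular. It requires an exact coarse solve, a
coarse space that contains certain local eigenvectors and, for the lower bound,
a splitting of the energy into local terms. This article gives a short proof
with the same hypotheses and the same constants. The proof estimates residuals,
and a residual orthogonal to the coarse space has no component on the selected
eigenvectors. The local estimates then become term-by-term comparisons of two
sums, and no spectral projector or stable splitting lemma is needed. For
non-singular local solvers, the same approach proves the companion theorem on
the additive preconditioner, with a better lower bound.
\end{abstract}

\section{Introduction}

Let a linear system
\[
Ax=b,\qquad A\in\R^{n\times n}\text{ symmetric positive definite,}
\]
be solved by conjugate gradients with a two-level Schwarz preconditioner. Such a
preconditioner combines solves in $N$ subdomains with a solve in a coarse space
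$V_0$. In the GenEO methods, $V_0$ is built from local generalized eigenvectors,
and the threshold that selects them controls the spectrum of the preconditioned
operator.

Coarse spaces of this kind were developed for FETI-DP and BDDC in \cite{MS}, for
Additive Schwarz in \cite{EGLW,SDHNPS}, for FETI and BDD in \cite{SR}, and for
Optimized Schwarz in \cite{HJN}. General local solvers are treated by Agullo,
Giraud and Poirel \cite{AGP} and by Spillane \cite{Sp}. The subject of the
present article is the main result of the latter work, \cite[Theorem~9]{Sp},
together with its additive counterpart \cite[Theorem~10]{Sp}.

The usual proofs have two layers. An abstract result first reduces the
eigenvalue bounds to a stable splitting and a continuity estimate. This is
either the Schwarz theory of \cite{TW} or the fictitious space lemma, as in
\cite[Chapter~7]{DJN} and \cite{Na}. The hypotheses of that result are then
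checked with projectors onto local eigenspaces. In \cite{Sp} the first layer is
rebuilt to allow singular solvers, and the second involves identifying the
ranges and kernels of several products of projectors and pseudo-inverses. More
recent analyses estimate an error propagation operator \cite{NP} or prove a weak
approximation property \cite{KSA}. They concern different methods and also rely
on local projectors.

\medskip\noindent\textbf{Contributions of the article and outline}\quad
The proof given here uses neither layer. Write $E_B(g)$ for the squared dual
norm of $g$ with respect to a matrix $B$, so that $E_B(g)=\ip{g}{B^{-1}g}$ when
$B$ is positive definite. In the notation of Section~\ref{sec:results}, and
under the hypotheses of items~2 and~3 of Theorem~\ref{th:main} with respective
thresholds $\upsilon$ and $\tau$, every $r\perp V_0$ satisfies
\begin{equation}\label{eq:chain}
\frac{E_A(r)}{\tau\Nh}
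\le\frac1\tau\sum_s E_{M_s}(r_s)
\le\underbrace{\sum_s E_{\At}(r_s)}_{=\,\ip{r}{Hr}}
\le\frac1\upsilon\sum_s E_{A_s}(r_s)
\le\frac{\Nc}{\upsilon}E_A(r).
\end{equation}
The two outer inequalities involve neither the coarse space nor the local
solvers. The two inner ones hold in each subdomain, and are read off in an
eigenbasis. The eigenvalue bounds follow at once. For the additive
preconditioner with non-singular local solvers, one triangle inequality replaces
the second stable splitting of \cite{Sp} and gives a better constant.

Several ingredients are classical. Residuals orthogonal to $V_0$ are the
balanced residuals of Mandel \cite{Ma}, and this orthogonality is already used
for the upper bound in \cite{SR,Sp}. The outer inequalities in \eqref{eq:chain}
are forms of the familiar lower bound for Neumann-Neumann and upper bound for
Additive Schwarz \cite{Ma,TW}. The relation between projected and hybrid spectra
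can be found in \cite{TNVE}. The truncated local solvers of
Section~\ref{sub:add} appear in \cite[Section~4]{Na}, where they are part of the
preconditioner. The contribution is to carry out the entire argument with dual
norms, which removes the constructions described above. All of these ingredients
are proved below from the spectral theorem and the Cauchy-Schwarz inequality.

Section~\ref{sec:results} states the assumptions and the theorems, and
Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:example} applies
them to three standard preconditioners.

\paragraph{Notation}
\begin{itemize}
\item Symmetric positive definite and semi-definite are shortened to spd and
spsd.
\item $\ip{\cdot}{\cdot}$ and $\perp$ refer to the Euclidean inner product.
\item For an spsd matrix $B$, $B^\dagger$ is the Moore-Penrose inverse and
$|y|_B=\ip{y}{By}^{1/2}$. This is written $\|y\|_B$ if $B$ is spd.
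\item $\lambda(B)$ stands for an arbitrary eigenvalue of $B$.
\end{itemize}

\section{Assumptions, GenEO coarse spaces and spectral results}
\label{sec:results}

\subsection{Abstract Schwarz setting and preconditioners}

The setting is that of \cite{Sp}.

\begin{assumption}[Local and coarse setting]\label{ass:setting}
The matrix $A$ is spd. For $s=1,\dots,N$, the restriction
$R_s\in\R^{n_s\times n}$ satisfies $R_sR_s^\top=I$, and the local solver
$\At\in\R^{n_s\times n_s}$ is spsd. The ranges of the $R_s^\top$ span $\R^n$,
and
\[
H:=\sum_{s=1}^N R_s^\top\At^\dagger R_s
\]
is non-singular. The rows of $R_0$ are a basis of a subspace $V_0\subset\R^n$.
\end{assumption}

Throughout, $A_s:=R_sAR_s^\top$, which is spd, and $r_s:=R_sr$ for $r\in\R^n$.

\begin{definition}[Coloring constant]
$\Nc$ is an integer such that $\{1,\dots,N\}$ is covered by $\Nc$ sets, called
colors, with $R_sAR_t^\top=0$ whenever $s\ne t$ share a color.
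\end{definition}

The next assumption is needed only for lower bounds.

\begin{assumption}[Splitting of $A$]\label{ass:split}
There are spsd matrices $M_s\in\R^{n_s\times n_s}$ and a constant $\Nh>0$ for
which every $x\in\R^n$ can be written as
\[
x=\sum_{s=1}^N R_s^\top y_s
\quad\text{with}\quad
\sum_{s=1}^N|y_s|_{M_s}^2\le\Nh\|x\|_A^2 .
\]
\end{assumption}

The alternative assumption in \cite{Sp} is the special case $y_s=D_sR_sx$, where
the $D_s$ are spd and $\sum_sR_s^\top D_sR_s=I$.

\begin{definition}[Two-level preconditioners]
Set $Q:=R_0^\top(R_0AR_0^\top)^{-1}R_0$, with $Q=0$ if $V_0=\{0\}$. Then
$P_0:=I-QA$ is the $A$-orthogonal projection with kernel $V_0$. The projected
operator is $HAP_0$, and the hybrid and additive preconditioners are
\[
H_{hyb}:=P_0HP_0^\top+Q,\qquad H_{ad}:=H+Q .
\]
\end{definition}

Each of $HAP_0$, $H_{hyb}A$ and $H_{ad}A$ is the product of an spd matrix and a
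symmetric matrix, so its eigenvalues are real.

\subsection{Notation}

\begin{definition}[Low and high frequencies]
Let $B$ be spsd, $C$ be spd and $\tau>0$. Among the solutions of
$By=\lambda Cy$, those with $\lambda<\tau$ span $\YL(\tau,B,C)$, and those with
$\lambda\ge\tau$ span $\YH(\tau,B,C)$.
\end{definition}

\begin{definition}[Constant $C_\sharp$]
Let $\tilde\Pi_s$ be the $A$-orthogonal projection with kernel
$R_s^\top\Ker(\At)$. Then $C_\sharp$ is any positive number such that
$C_\sharp\|\tilde\Pi_sR_s^\top y\|_A^2\le|y|_{\At}^2$ for all $s$ and all
$y\in\R^{n_s}$.
\end{definition}

\subsection{GenEO coarse spaces and convergence results}

The first theorem is \cite[Theorem~9]{Sp}.

\begin{theorem}[Projected and hybrid preconditioners]\label{th:main}
Let Assumption~\ref{ass:setting} hold and let $\tau>0$.
\begin{enumerate}
\item If $R_s^\top\Ker(\At)\subset V_0$ for every $s$, then
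\begin{equation}\label{eq:nat}
\lambda(HAP_0)\le\Nc/C_\sharp,\qquad
\lambda(H_{hyb}A)\le\max(1,\Nc/C_\sharp).
\end{equation}
\item If $R_s^\top\YL(\tau,\At,A_s)\subset V_0$ for every $s$, then
\begin{equation}\label{eq:max}
\lambda(HAP_0)\le\Nc/\tau,\qquad
\lambda(H_{hyb}A)\le\max(1,\Nc/\tau).
\end{equation}
\item Let Assumption~\ref{ass:split} hold, and let each $s$ satisfy at least one
of the following:
\begin{enumerate}
\item $\At$ is spd and $R_s^\top\YL(\tau^{-1},M_s,\At)\subset V_0$;
\item $M_s$ is spd and
$R_s^\top[\Ker(\At)+\YH(\tau,\At,M_s)]\subset V_0$;
\item the columns of $W_s$ are an orthonormal basis of $\range(M_s)$ and
\[
R_s^\top\big[\Ker(\At)+\Ker(M_s)
+W_s\YH(\tau,W_s^\top\At W_s,W_s^\top M_sW_s)\big]\subset V_0 .
\]
\end{enumerate}
Then
\begin{equation}\label{eq:min}
\lambda(HAP_0)\in\{0\}\cup[(\tau\Nh)^{-1},\infty),\qquad
\lambda(H_{hyb}A)\ge\min(1,(\tau\Nh)^{-1}).
\end{equation}
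\end{enumerate}
\end{theorem}

\begin{theorem}[Additive preconditioner]\label{th:add}
Let Assumption~\ref{ass:setting} hold, let every $\At$ be spd, and let
$\tau,\upsilon>0$.
\begin{enumerate}
\item For any coarse space, $\lambda(H_{ad}A)\le\Nc/C_\sharp+1$.
\item Under the hypotheses of item~3 of Theorem~\ref{th:main},
\[
\lambda(H_{ad}A)\ge\min\big(1,[(1+\Nc/C_\sharp)\,\tau\Nh]^{-1}\big).
\]
\item Under the same hypotheses, if $R_s^\top\YL(\upsilon,\At,A_s)\subset V_0$
for every $s$, then
\[
\lambda(H_{ad}A)\ge\min\big(1,[(1+\Nc/\upsilon)\,\tau\Nh]^{-1}\big).
\]
\end{enumerate}
\end{theorem}

This implies \cite[Theorem~10]{Sp}. The hypotheses and the upper bound are the
same, and the lower bounds there are the smaller numbers
$[\max(2,1+2\beta)\max(1,\tau\Nh)]^{-1}$, with $\beta=\Nc/C_\sharp$ and
$\beta=\Nc/\upsilon$ respectively.

\subsection{Introduction to the proofs}

For an spsd matrix $B$ and a vector $g$, let
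\[
E_B(g):=\sup_y\frac{\ip{g}{y}^2}{|y|_B^2}\in[0,\infty],
\]
where $0/0=0$ and $c/0=\infty$ for $c>0$. When it is finite, $E_B(g)$ is the
best constant in $\ip{g}{y}^2\le E_B(g)|y|_B^2$. In any basis $(y_k)$ with
$\ip{y_k}{By_l}=0$ for $k\ne l$,
\begin{equation}\label{eq:diag}
E_B(g)=\sum_k\frac{\ip{g}{y_k}^2}{|y_k|_B^2}.
\end{equation}
Indeed, if the $k$-th term is infinite, take $y=y_k$. Otherwise
\eqref{eq:diag} is the Cauchy-Schwarz inequality for $y=\sum_kc_ky_k$, with
equality at $c_k=\ip{g}{y_k}/|y_k|_B^2$. An orthonormal eigenbasis of $B$ gives
in particular
\begin{equation}\label{eq:dagger}
E_B(g)=\ip{g}{B^\dagger g}\quad\text{if }g\perp\Ker(B).
\end{equation}

\begin{lemma}[Local comparison]\label{lem:local}
Let $B$ be spsd, $C$ be spd and $\tau>0$. Then
\begin{align*}
g\perp\YL(\tau,B,C)&\ \Longrightarrow\ \tau E_B(g)\le E_C(g),\\
g\perp\YH(\tau,B,C)&\ \Longrightarrow\ \tau E_B(g)\ge E_C(g).
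\end{align*}
\end{lemma}

\begin{proof}
Take a $C$-orthonormal basis with $By_k=\lambda_kCy_k$. By \eqref{eq:diag},
\begin{equation}\label{eq:sums}
E_B(g)=\sum_k\ip{g}{y_k}^2/\lambda_k,\qquad E_C(g)=\sum_k\ip{g}{y_k}^2 .
\end{equation}
Only terms with $\lambda_k\ge\tau$ remain in the first case, and only terms with
$\lambda_k<\tau$ in the second.
\end{proof}

\section{Convergence proofs}\label{sec:proofs}

Assumption~\ref{ass:setting} is in force in this section.

\subsection{Spectral bounds in the abstract framework}

\begin{lemma}[Global comparison]\label{lem:global}
Every $r\in\R^n$ satisfies $\sum_sE_{A_s}(r_s)\le\Nc E_A(r)$ and, under
Assumption~\ref{ass:split}, $E_A(r)\le\Nh\sum_sE_{M_s}(r_s)$.
\end{lemma}

\begin{proof}
For a color $\mathcal C$, let $u=\sum_{s\in\mathcal C}R_s^\top A_s^{-1}r_s$. The
terms are $A$-orthogonal, so $\ip{r}{u}$ and $\|u\|_A^2$ both equal
$\sum_{s\in\mathcal C}E_{A_s}(r_s)$. Taking $y=u$ in the definition of $E_A(r)$
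shows that this sum is at most $E_A(r)$. Adding over the colors gives the first
bound.

For the second, we may suppose that its right-hand side is finite. For any $x$,
split as in Assumption~\ref{ass:split},
\[
\ip{r}{x}^2=\Big(\sum_s\ip{r_s}{y_s}\Big)^2
\le\Big(\sum_sE_{M_s}(r_s)\Big)\Big(\sum_s|y_s|_{M_s}^2\Big)
\le\Nh\Big(\sum_sE_{M_s}(r_s)\Big)\|x\|_A^2 .\qedhere
\]
\end{proof}

\begin{lemma}[From residuals to eigenvalues]\label{lem:eig}
Let $\gamma>0$. If $\ip{r}{Hr}\le\gamma E_A(r)$ for all $r\perp V_0$, then the
non-zero eigenvalues of $HAP_0$ are at most $\gamma$, and
$\lambda(H_{hyb}A)\le\max(1,\gamma)$. The same holds with all inequalities
reversed and $\min$ in place of $\max$.
\end{lemma}

\begin{proof}
Let $HAP_0x=\lambda x\ne0$ and $r=AP_0x$. Then $r\ne0$ and $r\perp V_0$. Since
$x-P_0x\in V_0$,
\[
\ip{r}{Hr}=\lambda\ip{r}{x}=\lambda\ip{r}{P_0x}=\lambda E_A(r).
\]
For the hybrid operator, $P_0A^{-1}=A^{-1}-Q=A^{-1}P_0^\top$ and $P_0^2=P_0$
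give
\begin{equation}\label{eq:Ainv}
A^{-1}=P_0A^{-1}P_0^\top+Q,
\quad\text{to be compared with}\quad
H_{hyb}=P_0HP_0^\top+Q .
\end{equation}
As $P_0^\top r\perp V_0$, it follows that
$\ip{r}{H_{hyb}r}\le\max(1,\gamma)E_A(r)$ for every $r\in\R^n$, and likewise in
the reversed case. If $H_{hyb}Ax=\lambda x$, apply this to $r=Ax$, for which
$\ip{r}{H_{hyb}r}=\lambda E_A(r)$.
\end{proof}

To prove Theorem~\ref{th:main}, fix $r\perp V_0$. A hypothesis of the form
$R_s^\top Z\subset V_0$ then says that $r_s\perp Z$. In each item of the
theorem, such a space $Z$ contains $\Ker(\At)$: in item~2 because $\tau>0$, in
case~3(a) because the kernel is trivial, and explicitly otherwise. Hence, by
\eqref{eq:dagger},
\begin{equation}\label{eq:H}
\ip{r}{Hr}=\sum_sE_{\At}(r_s).
\end{equation}

\subsection{Proof of \eqref{eq:nat} and \eqref{eq:max}}

In item~2, Lemma~\ref{lem:local} gives $\tau E_{\At}(r_s)\le E_{A_s}(r_s)$.

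In item~1, the same inequality holds with $C_\sharp$ in place of $\tau$. Indeed,
for any $y\in\R^{n_s}$ we have $\tilde\Pi_sR_s^\top y=R_s^\top y'$ with
$y-y'\in\Ker(\At)$, so
\[
\ip{r_s}{y}^2=\ip{r_s}{y'}^2\le E_{A_s}(r_s)\,\|R_s^\top y'\|_A^2
\le C_\sharp^{-1}E_{A_s}(r_s)\,|y|_{\At}^2 .
\]

Summing over $s$, \eqref{eq:H} and Lemma~\ref{lem:global} bound $\ip{r}{Hr}$ by
$(\Nc/\tau)E_A(r)$ and $(\Nc/C_\sharp)E_A(r)$ respectively.
Lemma~\ref{lem:eig} concludes. \qed

\subsection{Proof of \eqref{eq:min}}

We claim that $E_{M_s}(r_s)\le\tau E_{\At}(r_s)$ for each $s$. Cases (a) and (b)
are the two implications of Lemma~\ref{lem:local}. In case (c), if $M_s=0$ then
$r_s=0$ and the claim is trivial. Otherwise,
\[
E_{M_s}(r_s)=E_{W_s^\top M_sW_s}(W_s^\top r_s)
\le\tau E_{W_s^\top\At W_s}(W_s^\top r_s)\le\tau E_{\At}(r_s).
\]
The equality holds because adding an element of $\Ker(M_s)$ to $y$ changes
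neither $\ip{r_s}{y}$ nor $|y|_{M_s}$, so the supremum can be restricted to
$y\in\range(W_s)$. The first inequality is the second implication of
Lemma~\ref{lem:local}. The last one compares a supremum over $\range(W_s)$ with
the supremum over $\R^{n_s}$.

Summing over $s$, \eqref{eq:H} and Lemma~\ref{lem:global} give
\begin{equation}\label{eq:lower}
E_A(r)\le\tau\Nh\ip{r}{Hr}\quad\text{for all }r\perp V_0 .
\end{equation}
Lemma~\ref{lem:eig} concludes, and Theorem~\ref{th:main} is proved. \qed

\subsection{Proof of Theorem~\ref{th:add}}\label{sub:add}

As for the hybrid operator, it suffices to bound $\ip{r}{H_{ad}r}$ when
$E_A(r)=\|r\|_{A^{-1}}^2=1$. For each $s$, take an $A_s$-orthonormal basis with
$\At y_{s,k}=\lambda_{s,k}A_sy_{s,k}$, and define a semi-norm $p$ on $\R^n$ by
\[
p(r)^2:=\sum_s\ \sum_{k:\,\lambda_{s,k}\ge\upsilon}
\ip{r_s}{y_{s,k}}^2/\lambda_{s,k}.
\]
The $\At$ are spd, so \eqref{eq:H} holds for every $r\in\R^n$. By
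\eqref{eq:sums}, the sum over all $s$ and $k$ is therefore $\ip{r}{Hr}$. With
$\beta:=\Nc/\upsilon$ and Lemma~\ref{lem:global}, we obtain for every $r$
\begin{equation}\label{eq:p}
p(r)^2\le\ip{r}{Hr},\qquad
p(r)^2\le\upsilon^{-1}\sum_sE_{A_s}(r_s)\le\beta E_A(r).
\end{equation}

Here $\tilde\Pi_s=I$, so $\lambda_{s,k}\ge C_\sharp$ for all $s$ and $k$. For
$\upsilon=C_\sharp$, no term is omitted from $p$, and \eqref{eq:p} gives
$\ip{r}{Hr}\le(\Nc/C_\sharp)E_A(r)$. Since $\ip{r}{Qr}\le E_A(r)$ by
\eqref{eq:Ainv}, item~1 follows. For this $\upsilon$ the extra hypothesis of
item~3 is void, so item~2 is a special case of item~3.

For item~3, let $\|r\|_{A^{-1}}=1$ and $c:=\|P_0^\top r\|_{A^{-1}}$. By
\eqref{eq:Ainv}, $c^2=1-\ip{r}{Qr}\le1$. If $c=0$, then
$\ip{r}{H_{ad}r}\ge\ip{r}{Qr}=1$. Otherwise let $e:=c^{-1}P_0^\top r$. Then
$\|e\|_{A^{-1}}=1$ and $\ip{e}{A^{-1}r}=c^{-1}\ip{r}{(A^{-1}-Q)r}=c$, so
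\[
\|e-cr\|_{A^{-1}}^2=1-c^2=\ip{r}{Qr}.
\]
Moreover $e\perp V_0$, so the terms omitted from $p(e)^2$ vanish and
$p(e)^2=\ip{e}{He}$. Now \eqref{eq:lower}, the triangle inequality,
\eqref{eq:p} and the Cauchy-Schwarz inequality give, in this order,
\begin{align*}
(\tau\Nh)^{-1/2}\le p(e)&\le c\,p(r)+p(e-cr)\\
&\le\ip{r}{Hr}^{1/2}+\beta^{1/2}\ip{r}{Qr}^{1/2}
\le(1+\beta)^{1/2}\ip{r}{H_{ad}r}^{1/2}.
\end{align*}
Squaring proves item~3. \qed

\section{Example: Additive Schwarz, Neumann-Neumann and Inexact Schwarz}
\label{sec:example}

Let Assumption~\ref{ass:setting} hold, and suppose that
$A=\sum_sR_s^\top A_{|\Omega_s}R_s$ with spsd matrices $A_{|\Omega_s}$. This is
the case for the elasticity problem on non-overlapping subdomains in
\cite[Section~4]{Sp}. For spd matrices $D_s$ with $\sum_sR_s^\top D_sR_s=I$,
Assumption~\ref{ass:split} holds with $M_s=D_s^{-1}A_{|\Omega_s}D_s^{-1}$,
$y_s=D_sR_sx$ and $\Nh=1$. Let $\tau\ge1$.

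\paragraph{Additive Schwarz}
Here $\At=A_s$ and $C_\sharp=1$, so the inner comparison on the right of
\eqref{eq:chain} needs no coarse space. If $V_0$ contains every
$R_s^\top\YL(\tau^{-1},M_s,A_s)$, then
\[
\tau^{-1}\le\lambda(H_{hyb}A)\le\Nc,\qquad
[(1+\Nc)\tau]^{-1}\le\lambda(H_{ad}A)\le\Nc+1 .
\]
For the value $\Nc=3$ of the experiments in \cite{Sp}, the guaranteed condition
number of $H_{ad}A$ drops from $28\tau$ to $16\tau$.

\paragraph{Neumann-Neumann}
Here $\At=M_s$, so \eqref{eq:H} and Lemma~\ref{lem:global} give
$E_A(r)\le\ip{r}{Hr}$ for $r\perp V_0$ as soon as $V_0$ contains every
$R_s^\top\Ker(M_s)$. With the same coarse space as for Additive Schwarz,
Lemma~\ref{lem:eig} and \eqref{eq:max} yield $1\le\lambda(H_{hyb}A)\le\Nc\tau$.

\paragraph{Inexact Schwarz}
Here $\At$ is any spd approximation of $A_s$. Let $0<\upsilon\le\Nc$. If $V_0$
contains every $R_s^\top[\YL(\upsilon,\At,A_s)+\YL(\tau^{-1},M_s,\At)]$, then
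\[
\tau^{-1}\le\lambda(H_{hyb}A)\le\Nc/\upsilon,\qquad
[(1+\Nc/\upsilon)\tau]^{-1}\le\lambda(H_{ad}A)\le\Nc/C_\sharp+1 .
\]

\section{Conclusion}

Under the hypotheses of \cite{Sp}, the GenEO bounds for the projected and hybrid
preconditioners come down to the chain \eqref{eq:chain}. Coloring and the
splitting of $A$ give its outer inequalities, and the local eigenproblems give
its inner ones. Singular matrices are covered by letting the dual norm take the
value $\infty$. When the local solvers are non-singular, truncating the same
sums also gives the bounds for the additive preconditioner.

\end{document}
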